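# Closing the Loop in the Minimal Problems of Low-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal problems in rank-$r$ factorization can be assembled by gluing blocks along a band. We ask what happens when the band closes on itself, as it does for a turntable sequence. In a *closed band*, each column is observed in a cyclic interval of rows, and both ends of the interval advance monotonically. For every closed band with as many entries as degrees of freedom, we determine the number of complex solutions for generic data. It is zero if the band contains a full $(r+1)\times(r+1)$ block. Otherwise it is a Gromov–Witten invariant of a Grassmannian, namely the coefficient of the $r\times r$ square in the Schur polynomial of an explicit shape with $r^2$ cells on a cylinder. This gives a criterion for minimality of closed bands, and an exact gluing formula for rings of blocks with fully observed overlaps. For all minimal problems whose columns are cyclic intervals, we also give a reduction to $r^2$ unknowns and a sharp bound on the number of solutions that depends only on $r$.

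## 1. Introduction

Let $X$ be an $m\times n$ matrix whose measured entries are marked by a binary index matrix $W$. For $1\le r<\min(m,n)$, consider the problem

$$W\odot(X-U^TV)=0,\qquad U\in\mathbb C^{r\times m},\quad V\in\mathbb C^{r\times n}. \tag{1}$$

Following Jiang, Oskarsson and Åström [8], $W$ is *minimal* if it has $r(m+n-r)$ ones and (1) is solvable for generic measurements. The number of solutions $U^TV$ is denoted by $n_W$.

Several solvers in [8] work by gluing. Solved blocks are placed in an overlapping chain, and a few extra entries fix the transformations between them. Then $n_W$ is the product of the counts for the blocks and a factor, which is 1, 2 or 3 in the rank-2 cases worked out there.

The chain reflects the band shape of tracking data. When a camera returns to its starting point, however, the band closes. The problem can then be minimal without extra entries, even if no overlap determines its transformation, because the transformations must compose to the identity. Which closed bands are minimal, and how many solutions do they have?

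The answer depends on what the band lacks. Each antidiagonal of a minimal closed band has at most $r$ entries. Filling every antidiagonal up to $r$ takes exactly $r^2$ cells, and $n_W$ is a tableau count on these cells.

**Related work.** Minimality can be tested by a randomized rank computation [9, 19], and it has a combinatorial description in rank 2 [2]. Families of minimal patterns and unique completability are studied in [14]. Completions of open bands [20] and of block cycles [5] have been studied with the aim of finding the smallest rank. Bernstein, Blekherman and Sinn [3] treat some circulant bands, and conjecture that the generic completion rank of all of them is given by the dimension count.

The closest earlier result on counting concerns the case where the *missing* entries form an ordinary skew shape. Liu's formula for the class of the corresponding diagram variety [12], together with Kleiman's theorem [10], then expresses $n_W$ as a Littlewood–Richardson coefficient. Pawlowski [15] showed that the expected class formula fails for a cyclic pattern, the $4\times4$ matrices with zero diagonal. We know of no earlier count when the observed and the missing entries both wrap around. Quantum cohomology has appeared in a different problem of linear algebra, dynamic pole placement [17].

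Our proof borrows several ideas. Splitting an extension of bundles after an elementary modification goes back to Lange and Narasimhan [11]. The use of Quot schemes follows Bertram [4], the dimension counts are in the style of Schofield [18], and the sheaves are those of Geigle and Lenzing [7]. The passage from curves to tableaux is Postnikov's theorem [16].

The contributions are: (i) a formula for $n_W$ for closed bands, in every rank, (ii) its consequences for rings of blocks and for deciding minimality, and (iii) a reduced system and a sharp bound when the columns are arbitrary cyclic intervals. All statements concern complex solutions and generic data.

## 2. Characterizing closed bands

We identify $W$ with its set of observed positions and put $N=m+n$. Call $W$ *balanced* if $|W|=rN-r^2$.

For balanced $W$, let $n_W$ be the number of matrices of rank at most $r$ that agree with generic measurements. Thus $W$ is minimal exactly when $n_W>0$. By dimension counting and generic smoothness, these solutions have rank exactly $r$ and multiplicity one. They also avoid any prescribed proper closed subset of the rank-$r$ matrices.

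### 2.1. The gap of a band

**Definition 2.1.** Let $(\alpha_j)_{j\in\mathbb Z}$ and $(\beta_j)_{j\in\mathbb Z}$ be nondecreasing integer sequences with

$$\alpha_{j+n}=\alpha_j+m,\qquad \beta_{j+n}=\beta_j+m,\qquad 0\le\beta_j-\alpha_j\le m.$$

Put $\widetilde W=\{(i,j)\in\mathbb Z^2:\alpha_j<i\le\beta_j\}$. Reducing $i$ modulo $m$ and $j$ modulo $n$ gives an index matrix $W$, called a *closed band*.

**Definition 2.2.** The band is *thin* if $\beta_j\le\alpha_{j+r}+r$ for all $j$. Its *gap* is then

$$\Theta=\{(i,j):\beta_j<i\le\alpha_{j+r}+r\},$$

taken modulo translation by $(m,n)$.

The band fails to be thin exactly when $\widetilde W$ contains an $(r+1)\times(r+1)$ square. Put

$$p_j=j+\beta_j,\qquad q_j=j+\alpha_j.$$

On the antidiagonal $i+j=t$, the band occupies the columns with $q_j<t\le p_j$, and the gap occupies those with $p_j<t\le q_{j+r}$. Together these are exactly $r$ cells. Hence $|\Theta|=rN-|W|$, which equals $r^2$ for a balanced band.

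A *tableau* on $\Theta$ is a periodic filling with numbers from $\{1,\dots,r\}$ that increases weakly down each column and strictly from right to left along each row. Let $s_\Theta(x_1,\dots,x_r)$ be the sum over all tableaux of $\prod_a x_a^{\text{number of entries }a}$, counted over one period. This is a symmetric polynomial [16]. We write $(r^r)$ for the $r\times r$ square partition.

**Theorem 2.3.** *Let $W$ be a balanced closed band. If $W$ is not thin, then $n_W=0$. If $W$ is thin, then $n_W$ is the coefficient of $s_{(r^r)}$ in the Schur expansion of $s_\Theta$. Explicitly,*

$$n_W=\big[x_1^{2r-1}x_2^{2r-2}\cdots x_r^{r}\big]\ s_\Theta(x_1,\dots,x_r)\prod_{a<b}(x_a-x_b). \tag{2}$$

The first assertion holds because a generic fully observed $(r+1)\times(r+1)$ block is invertible. In the rest of this section and in Section 3, the band is thin and balanced.

### 2.2. Relation to rational curves

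Relabel the rows cyclically so that $\beta_1=0$. Then $1=p_1<\dots<p_n\le N$. Let $d$ be the integer for which $q_{1+r-d},\dots,q_{n+r-d}$ lie in $[1,N]$. Since $q_{1+r}\ge p_1$, we have $d\ge0$. Define two partitions in the $n\times m$ box by

$$\mu_{n+1-j}=p_j-j,\qquad \lambda_{n+1-j}=q_{j+r-d}-j\qquad(1\le j\le n). \tag{3}$$

In the notation of [16], $\mu[0]_{n+1-j}=\beta_j$ and $\lambda[d]_{n+1-j}=\alpha_{j+r}+r$ for all $j$. So the rotation $(i,j)\mapsto(n+1-j,i)$ turns $\Theta$ into the cylindric shape $\lambda/d/\mu$. In particular,

$$r^2=|\lambda|-|\mu|+Nd. \tag{4}$$

Let $\lambda^\vee$ be the complement of $\lambda$ in the box. The Gromov–Witten invariant $\langle\mu,\nu,\lambda^\vee\rangle_d$ counts maps $\Psi:\mathbb P^1\to\mathrm{Gr}(n,N)$ of degree $d$ that send $0,1,\infty$ into general translates of the Schubert varieties indexed by $\mu,\nu,\lambda^\vee$. By Kleiman's theorem, the three images lie in the open cells.

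Postnikov's theorem [16, Theorem 5.3] states that

$$s_{\lambda/d/\mu}(x_1,\dots,x_n)=\sum_\nu\langle\mu,\nu,\lambda^\vee\rangle_d\ s_\nu(x_1,\dots,x_n),$$

where $\nu$ ranges over partitions in the box. Setting $x_{r+1}=\dots=x_n=0$ preserves the coefficient of $s_{(r^r)}$. It therefore remains to prove

$$n_W=\langle\mu,(r^r),\lambda^\vee\rangle_d. \tag{5}$$

## 3. Counting the solutions

We encode the measurements as a vector bundle on $\mathbb P^1$. The solutions become subsheaves satisfying a Schubert condition with respect to a particular subspace. This subspace is not general, so the main point is to show that no degenerate subsheaves contribute.

### 3.1. Sheaves and dimension counts

Let $w$ be the coordinate on $\mathbb P^1$, let the group $\Gamma$ of $N$th roots of unity act by multiplication, and put $z=w^N$. All sheaves are coherent and $\Gamma$-equivariant. We write $\operatorname{Hom}$ and $\operatorname{Ext}$ for the invariant parts of $\operatorname{Hom}$ and $\operatorname{Ext}^1$.

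The Euler form $\chi=\dim\operatorname{Hom}-\dim\operatorname{Ext}$ is additive on exact sequences. Since $\operatorname{Ext}^2=0$, a subsheaf $A\subset H$ and a quotient $H'\to B$ induce a surjection

$$\operatorname{Ext}(H,H')\twoheadrightarrow\operatorname{Ext}(A,B). \tag{6}$$

Let $L(p,q)=\mathcal O(p[0]-q[\infty])$. Its sections are the functions that are $O(w^{-p})$ at $0$, $O(w^{-q})$ at $\infty$, and regular elsewhere. For $L=L(p,q)$ and $L'=L(p',q')$, Čech cohomology gives the bases

$$\begin{aligned}
\operatorname{Hom}(L,L')&:\quad z^k\ \text{ with }\ p'+kN\ge p,\quad q'+kN\le q,\\
\operatorname{Ext}(L,L')&:\quad z^k\ \text{ with }\ p'+kN< p,\quad q'+kN> q.
\end{aligned} \tag{7}$$

Consequently,

$$\chi(L,L')=1+\Big\lfloor\frac{p'-p}{N}\Big\rfloor+\Big\lfloor\frac{q-q'}{N}\Big\rfloor. \tag{8}$$

Every vector bundle has a filtration with quotients $L(p_v,q_v)$, obtained by saturating invariant rational sections. Its *type* consists of its degree $\sum(p_v-q_v)$ and the two multisets $\{p_v\bmod N\}$ and $\{q_v\bmod N\}$. These multisets record the action of $\Gamma$ on the fibers at $0$ and $\infty$. Separating the fractional parts in (8) shows that $\chi$ depends only on types.

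Let $T$ be the structure sheaf of the orbit $z=1$. It is the cokernel of $z-1:L(0,N)\to L(0,0)$. So (8) gives, for every sheaf $A$,

$$\chi(A,T)=\operatorname{rk}A,\qquad \chi(T,A)=-\operatorname{rk}A. \tag{9}$$

The same holds for any other free orbit. The simple sheaves are the structure sheaves of free orbits, together with $2N$ sheaves of length one at $0$ or $\infty$.

**Lemma 3.1.** *Every nonzero vector bundle $K$ satisfies $\chi(K,K)\ge1$.*

*Proof.* By (8), the number $\chi(L,L')+\chi(L',L)$ counts how many of the congruences $p\equiv p'$ and $q\equiv q'$ hold modulo $N$. Summing over pairs of quotients in a filtration of $K$ gives $\chi(K,K)\ge\operatorname{rk}K$. ∎

**Lemma 3.2.** *Let $H$ be a vector bundle with $\operatorname{Ext}(H,H)=0$. Consider the subsheaves $A\subset H$ of a fixed type, and write $Q=H/A$.*

*(a) They form a smooth projective scheme, possibly empty, of pure dimension $\chi(A,Q)$.*

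*(b) For a simple sheaf $\tau$ and $e\ge0$, those for which $Q$ contains $\tau^{\oplus e}$ form a set of dimension at most $\chi(A,Q)+e\chi(\tau,Q)-e^2$.*

*(c) Those for which the fiber $Q|_1$ has dimension at least $\operatorname{rk}Q+e$ form a set of dimension at most $\chi(A,Q)-e(\operatorname{rk}Q+e)$.*

*Proof.* The subsheaves form an open and closed part of the $\Gamma$-fixed locus of a Quot scheme. The tangent space is $\operatorname{Hom}(A,Q)$. The obstructions lie in $\operatorname{Ext}(A,Q)$, which vanishes by (6). This proves (a).

For (b), let $A'\subset H$ be the preimage of $\tau^{\oplus e}$. By (a), it varies in dimension $\chi(A+e\tau,Q-e\tau)$. Given $A'$, the sheaf $A$ is determined by an $e$-dimensional subspace of $\operatorname{Hom}(A',\tau)$. This space has dimension $\chi(A+e\tau,\tau)$, because $A'$ is locally free. Finally,

$$\chi(A+e\tau,Q-e\tau)+e\big(\chi(A+e\tau,\tau)-e\big)=\chi(A,Q)+e\chi(\tau,Q)-e^2.$$

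In (c), the torsion of $Q$ contains $T^{\oplus e}$, so (b) and (9) apply. ∎

### 3.2. The bundle of the measurements

For each row $i\in\mathbb Z$, put

$$p'_i=i+\max\{j:\beta_j<i\},\qquad q'_i=i+\max\{j:\alpha_j<i\}.$$

These sequences are strictly increasing, and they increase by $N$ when $i$ increases by $m$. We have $p'_i<p_j$ if $i\le\beta_j$, and $p'_i>p_j$ otherwise. The same holds with $q',q,\alpha$ in place of $p',p,\beta$. In particular, $p_1,\dots,p_n,p'_1,\dots,p'_m$ are distinct modulo $N$.

Define

$$E=\bigoplus_{j=1}^nL(p_j,q_j),\qquad F=\bigoplus_{i=1}^mL(p'_i,q'_i).$$

Column $j$ of $\widetilde W$ has $p_j-q_j$ cells and row $i$ has $q'_i-p'_i$ cells. Thus $\deg E=|W|=-\deg F$. From (7) and monotonicity,

$$\operatorname{Ext}(E,E)=\operatorname{Ext}(F,F)=\operatorname{Hom}(E,F)=0,\qquad \operatorname{Ext}(E,F)=\mathbb C^W. \tag{10}$$

We make the last identification explicit. Put $\widehat X_{ij}=X_{ij}z^k$ if $(i+km,j)\in\widetilde W$, and $\widehat X_{ij}=0$ if there is no such $k$. Let $G$ be the sheaf of pairs $(f,g)$ such that

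- $(f,g)$ is a section of $F\oplus E$ away from $\infty$;
- $(f+\widehat Xg,g)$ is a section of $F\oplus E$ away from $0$.

Then $0\to F\to G\to E\to0$ is the extension with cocycle $\widehat X$.

**Lemma 3.3.** *For generic measurements, $G\cong\bigoplus_{t=1}^NL(t,t)$. In particular, $\operatorname{Ext}(G,G)=0$.*

*Proof.* Fix $t$, and consider an invariant section $(f,g)$ of $G\otimes L(-t,1-t)$. Its components are Laurent polynomials in $z$. Index the coefficient of $z^k$ in $g_j$ by $j+kn$, and that in $f_i$ by $i+km$. Then $\widehat X$ acts as the infinite band matrix with pattern $\widetilde W$.

The conditions at $0$ and $\infty$ say that:

- $g$ is supported on $J_t=\{j:q_j<t\le p_j\}$;
- $f$ is supported on $\{i:p'_i\ge t\}$;
- $f+\widehat Xg$ is supported on $\{i:q'_i<t\}$.

Hence $\widehat Xg$ vanishes on $I_t=\{i:p'_i<t\le q'_i\}$.

The sets $I_t$ and $J_t$ are the rows and columns of the band cells on the antidiagonal $i+j=t$. So $I_t\times J_t$ is a square of side at most $r$. It lies in the band, since $p'_i<p_j$ and $q'_i>q_j$ on it. Its entries are distinct generic measurements, so it is invertible and $g=0$. Then $f=0$, because $p'_i\le q'_i$.

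As $t$ varies, $L(-t,1-t)$ runs through all linearizations of $\mathcal O(-1)$. Thus $G(-1)$ has no nonzero sections, invariant or not. Since $\deg G=0$, the underlying bundle of $G$ is trivial. It is therefore a sum of bundles $L(t,t)$, and its fiber at $0$ shows that each residue $t$ occurs once. ∎

### 3.3. Solutions as subsheaves

Consider subsheaves $S\subset G$ with the same two multisets of residues as $E$, and with degree $\deg E-rN=-r^2$. In the Euler form, $S$ counts as $E-rT$ and $G/S$ as $F+rT$. By (9) and (10),

$$\chi(S,G/S)=-|W|+rn+rm=r^2. \tag{11}$$

For generic measurements, these subsheaves therefore form a smooth projective scheme $\mathcal P$ of pure dimension $r^2$.

For an $m$-dimensional subspace $\Lambda\subset G|_1$, let $Z(\Lambda)\subset\mathcal P$ be the subscheme on which

$$S|_1\longrightarrow G|_1/\Lambda$$

has rank at most $n-r$. For $\Lambda_0=F|_1$, this map is the fiber at $1$ of the projection $\phi:S\to E$.

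We call measurements *very general* if they avoid a countable union of proper subvarieties. Such measurements suffice for computing $n_W$.

**Lemma 3.4.** *For very general measurements, every $S\in Z(\Lambda_0)$ satisfies $S\cap F=0$.*

*Proof.* Suppose that $K=S\cap F$ has rank $\rho\ge1$. Put

$$A=\phi(S),\qquad B=F/K,\qquad Q=E/A.$$

Then $Q$ has rank $\rho$ and $\dim Q|_1\ge r$. There are countably many possible types for $K$ and $A$, so fix them.

By (10) and Lemma 3.2(a), the sheaf $K\subset F$ varies in dimension at most $\chi(K,B)$. By Lemma 3.2(c) with $e=\max(r-\rho,0)$, the sheaf $A\subset E$ varies in dimension at most $\chi(A,Q)-r(r-\rho)$.

The subsheaf $S/K\subset G/K$ lifts $A$. Hence the class of $G$ lies in the kernel of $\operatorname{Ext}(E,F)\to\operatorname{Ext}(A,B)$. By (6), this kernel has dimension at most $|W|+\chi(A,B)$. The measurements in question thus form a constructible set of dimension at most

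$$|W|+\chi(A,B)+\chi(K,B)+\chi(A,Q)-r(r-\rho). \tag{12}$$

Now $S$ is an extension of $A$ by $K$, and $G/S$ is an extension of $Q$ by $B$. By (11), the three Euler forms in (12) add up to $r^2-\chi(K,Q)$. Moreover,

$$\chi(K,Q)=\chi(K,E)-\chi(K,S)+\chi(K,K)=r\rho+\chi(K,K).$$

So (12) equals $|W|-\chi(K,K)$. This is less than $|W|$ by Lemma 3.1. ∎

**Lemma 3.5.** *For very general measurements, $Z(\Lambda_0)$ consists of $n_W$ reduced points.*

*Proof.* Let $S\in Z(\Lambda_0)$. By Lemma 3.4, $\phi$ is injective, so $\det\phi$ has $rN$ zeros. It vanishes to order at least $r$ at each of the $N$ points with $z=1$. Hence it has no other zeros, and in suitable local bases near these points

$$\phi=\operatorname{diag}\big(I_{n-r},(z-1)\psi\big),\qquad \psi\text{ invertible}. \tag{13}$$

Away from $z=1$, the sheaf $S$ is the graph $\{(Yg,g)\}$ of a matrix $Y$ of rational functions of $z$. On $\mathbb C^*$, the matrix $Y$ has at most a simple pole at $z=1$. By (13), $M=\lim_{z\to1}(1-z)Y$ has rank at most $r$.

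By the definition of $G$, the matrix $Y$ maps $E$ into $F$ near $0$, and $Y+\widehat X$ does so near $\infty$. Equivalently:

- the expansion of $Y_{ij}$ at $0$ involves only powers $z^k$ with $i+km>\beta_j$;
- the expansion of $Y_{ij}+\widehat X_{ij}$ at $\infty$ involves only powers $z^k$ with $i+km\le\alpha_j$.

Since $Y-M/(1-z)$ is a Laurent polynomial, each coefficient of $Y_{ij}$ at $0$ exceeds the corresponding coefficient at $\infty$ by $M_{ij}$. The two conditions are therefore equivalent to

$$M_{ij}=X_{ij}\ \text{ on }W,\qquad Y_{ij}=M_{ij}\sum_{k:\ i+km>\beta_j}z^k. \tag{14}$$

So $M$ is a solution, and it has rank exactly $r$.

Let $E_M\subset E$ consist of the sections $g$ for which $Mg$ vanishes on $z=1$. Since $Yg$ must be regular there, $\phi(S)\subset E_M$. Both sheaves have degree $-r^2$, so

$$S=S_M:=\{(Yg,g):g\in E_M\}.$$

Conversely, every solution $M$ defines $Y$ by (14). The resulting $S_M$ is a subsheaf of $G$ that lies in $Z(\Lambda_0)$ and determines $M$. This gives a bijection.

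For reducedness, take a point $S_\varepsilon$ of $Z(\Lambda_0)$ over $\mathbb C[\varepsilon]/(\varepsilon^2)$ that deforms $S_M$. Near $z=1$, write $\phi=\operatorname{diag}(I_{n-r},\phi')$. The equations of $Z(\Lambda_0)$ say that $\phi'$ vanishes at $z=1$, so (13) still holds.

The argument above then produces a matrix $M_\varepsilon$ that agrees with $X$ on $W$ and factors through a free module of rank $r$. Since $M$ has multiplicity one, $M_\varepsilon=M$. By (14), $Y$ is unchanged. Thus $S_\varepsilon$ is contained in the constant deformation of $S_M$, and equals it by Nakayama's lemma. ∎

### 3.4. Moving the subspace

**Lemma 3.6.** *For general $\Lambda$, the scheme $Z(\Lambda)$ consists of $\langle\mu,(r^r),\lambda^\vee\rangle_d$ reduced points.*

*Proof.* We first show that only subbundles occur. By Lemma 3.2(c), the locus where $S|_1\to G|_1$ has a kernel of dimension $e\ge1$ has dimension at most $r^2-e(m+e)$. It is empty if $e\ge r$.

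If $1\le e<r$, membership in $Z(\Lambda)$ requires $\Lambda$ to meet the $(n-e)$-dimensional image in dimension at least $r-e$. This has codimension $r(r-e)$ in the space of subspaces $\Lambda$. Since $r^2-e(m+e)<r(r-e)$, a general $Z(\Lambda)$ misses these loci.

On the remaining open set, $S\mapsto S|_1$ is a morphism to $\mathrm{Gr}(n,N)$. The scheme $Z(\Lambda)$ is the preimage of the Schubert variety

$$\{P:\dim(P\cap\Lambda)\ge r\},$$

which is indexed by $(r^r)$. By Kleiman's theorem [10], a general $Z(\Lambda)$ is finite and reduced, and avoids any given subset of dimension less than $r^2$.

The locus where $G/S$ has torsion is such a subset. Indeed, a simple sheaf $\tau$ satisfies $\chi(\tau,G/S)=\chi(\tau,F)\le0$. By Lemma 3.2(b), each of the finitely many $\tau$ at $0$ or $\infty$ occurs in codimension at least one. Each free orbit occurs in codimension at least $m+1$, and these orbits form a one-parameter family.

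It remains to describe the subbundles. Write $G=\bigoplus_{t=1}^NL(t,t)\mathbf e_t$. A subbundle $S$ of rank $n$ is determined by its generic fiber, a $\Gamma$-stable subspace of $\mathbb C(w)^N$. Such subspaces are defined over $\mathbb C(z)$. They correspond to maps $\Psi$ from the $z$-line to $\mathrm{Gr}(n,N)$, with $S|_1=\Psi(1)$.

Let $P_0$ be the set of positions of first nonzero coordinates of vectors in $\Psi(0)$. Choose a local basis $h_t(z)$, $t\in P_0$, of $\Psi$ such that $h_t(0)$ is $\mathbf e_t$ plus later coordinates. Then $w^{-t}h_t$ is a local section of $G$ whose value at $0$ is the generator $w^{-t}\mathbf e_t$. These sections form a local basis of $S$.

The same holds at $\infty$, with the set $P_\infty$ of positions of last nonzero coordinates in $\Psi(\infty)$. Thus $S$ has residues $P_0$ and $P_\infty$, and

$$\deg S=-N\deg\Psi+\sum_{t\in P_0}t-\sum_{t\in P_\infty}t.$$

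By (3) and (4), $S$ lies in $\mathcal P$ exactly when $\deg\Psi=d$ and the points $\Psi(0)$ and $\Psi(\infty)$ lie in the Schubert cells indexed by $\mu$ and $\lambda^\vee$, for the two opposite coordinate flags. Any general pair of flags is equivalent to this pair. The points of a general $Z(\Lambda)$ are therefore the maps counted by $\langle\mu,(r^r),\lambda^\vee\rangle_d$. ∎

*Proof of Theorem 2.3.* Each $Z(\Lambda)$ is a degeneracy locus of expected codimension $r^2$ on the smooth projective scheme $\mathcal P$. The source bundle is independent of $\Lambda$, and the target is trivial. Whenever $Z(\Lambda)$ is finite, its length is the degree of the Thom–Porteous class [6, Theorem 14.4], and so does not depend on $\Lambda$. Comparing Lemmas 3.5 and 3.6 gives (5). ∎

## 4. Minimal problems for closed data patterns

### 4.1. Gluing blocks in a ring

A *ring* consists of $\ell\ge3$ cyclically ordered blocks. Each has at least $r$ rows and $r$ columns and carries a minimal index matrix $W_k$, where a block with a side equal to $r$ is fully observed.

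Blocks $k$ and $k+1$ share $a_k\le r$ rows and $b_k\le r$ columns, and this overlap is fully observed in both. Every row and column lies in one block or in two consecutive blocks. Let $W$ be the union of the $W_k$, and let $R_k$ be the $(r-a_k)\times(r-b_k)$ rectangular partition.

**Theorem 4.1.** *The ring is balanced exactly when $\sum_k|R_k|=r^2$. In that case*

$$n_W=c\prod_{k=1}^\ell n_{W_k},$$

*where $c$ is the coefficient of $s_{(r^r)}$ in $s_{R_1}\cdots s_{R_\ell}$.*

*Proof.* Order the rows and columns around the ring. In block $k$, slide an $r\times r$ square by unit steps from the top left corner to the bottom right corner. Let $W_k^0$ be the union of its positions. Each step adds a row or column with $r$ entries, so $W_k^0$ is minimal with one solution. It contains both overlaps of the block.

List all the squares periodically as $(x_u,x_u+r]\times(y_u,y_u+r]$. Their corners advance by $(1,0)$, $(0,1)$ or $(r-a_k,r-b_k)$. The union $W^0$ is a closed band, since each column meets at most two consecutive blocks.

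For $y_u<j\le y_{u+1}$, we have $\beta_j=x_u+r$ and $\alpha_{j+r}=x_{u+1}$. So the band is thin, and its gap is the union of the rectangles

$$(x_u+r,x_{u+1}+r]\times(y_u,y_{u+1}].$$

These occupy disjoint rows and columns, and the nonempty ones are the nonempty $R_k$. Since $|W|=|W^0|$, the first assertion follows. In the balanced case, Theorem 2.3 gives $n_{W^0}=c$. Here we use that transposing all partitions preserves the coefficient of a square.

For each block, choose a dense open set of rank-$r$ matrices on which the entries in $W_k^0$ are coordinates. Tuples of such matrices that agree on the overlaps form a dense open subset $\mathcal B\subset\mathbb C^{W^0}$. Reading their entries on $W$ gives a map $\mathcal B\to\mathbb C^W$.

The generic fiber of this map has $\prod_k n_{W_k}$ points, because the blocks can be solved independently. Source and target have the same dimension, so these points are generic in $\mathcal B$. Each therefore extends to exactly $c$ solutions of the whole problem. Every solution arises once in this way. ∎

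### 4.2. Deciding minimality

**Corollary 4.2.** *Let $W$ be a thin balanced closed band, and put $\omega=\exp(2\pi\sqrt{-1}/m)$. Then $W$ is minimal if and only if there are a unitary $n\times n$ matrix $A$ and an orthogonal projection $\Pi$ of rank $r$ such that*

- *$A$ has eigenvalues $\omega^{\beta_1},\dots,\omega^{\beta_n}$;*
- *$A\big(I+(\omega^r-1)\Pi\big)$ has eigenvalues $\omega^{\alpha_1+r},\dots,\omega^{\alpha_n+r}$.*

*Proof.* After rescaling from $SU(n)$ to $U(n)$, Belkale's theorem [1, Theorem 1.2] reads as follows. Let $\kappa^1,\kappa^2,\kappa^3$ be partitions in the $n\times m$ box, of total size $nm+Nd$. Then $\langle\kappa^1,\kappa^2,\kappa^3\rangle_d\ne0$ if and only if there are unitary matrices $A_k$, with eigenvalues $\omega^{\kappa^k_1},\dots,\omega^{\kappa^k_n}$, such that $A_1A_2A_3=\omega^dI$.

Apply this to (5). The matrix $A_2$ has the form $I+(\omega^r-1)\Pi$. By (3), $A_1$ and $\omega^dA_3^{-1}$ have the two stated spectra. ∎

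### 4.3. A reduced system

Now let $W$ be any minimal index matrix whose columns are cyclic intervals of rows. The intervals may be nested. A full column is treated as an interval with a chosen starting row.

For $1\le t\le m$, let $k_t$ be the number of intervals containing the consecutive rows $t,\dots,t+r$. Minimality forces $k_t\le r$, and every interval has length at least $r$. An interval of length $h$ contains $h-r$ of these windows. Hence the numbers $\delta_t=r-k_t$ satisfy

$$\sum_t\delta_t=rm-(|W|-rn)=r^2.$$

We use the standard description of subspaces by periodic recurrences, as in [13]:

$$y_{t+r}=c_{t,0}y_t+\dots+c_{t,r-1}y_{t+r-1}.$$

Requiring the $k_t$ measured columns to satisfy this equation leaves $\delta_t$ free parameters. Let $C_t$ be its companion matrix, which depends affinely on those parameters.

**Proposition 4.3.** *For generic measurements, the solutions of (1) correspond bijectively to those of*

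$$C_mC_{m-1}\cdots C_1=I, \tag{15}$$

*a system of $r^2$ equations in $r^2$ unknowns. Moreover,*

$$n_W\le (r^2)!\prod_{i=0}^{r-1}\frac{i!}{(r+i)!}, \tag{16}$$

*and this bound is attained for every $r$.*

*Proof.* The column space of a generic solution projects isomorphically onto any $r$ cyclically consecutive coordinates. It therefore determines a unique recurrence, all of whose solutions are periodic. This gives (15).

Conversely, if (15) holds, each measured column extends uniquely to a periodic solution of the recurrence. These extensions form a matrix of rank at most $r$, hence exactly $r$. The two constructions are inverse.

The annihilator of the column space is a point of $\mathrm{Gr}(m-r,m)$. For each $t$, it meets the space of vectors supported on window $t$ and orthogonal to its $k_t$ measured columns. That space has dimension $r+1-k_t$, so this is a special Schubert condition of codimension $k_t$.

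Where the consecutive minors are nonzero, these conditions are equivalent to (15). The solutions thus give distinct isolated points of the intersection. Their number is at most the intersection number [6, Theorem 12.2], which by Pieri's rule is the Kostka number $K_{(r^{m-r}),(k_t)}$.

Complementing the columns of a tableau in $\{1,\dots,m\}$ shows that this equals $K_{(r^r),(\delta_t)}$. The latter is at most the number of standard tableaux of shape $(r^r)$, which is the right side of (16).

For $r\ge2$, take $m=n=r^2$, $\alpha_j=j$ and $\beta_j=j+2r-1$. The gap consists of $r^2$ cells in distinct rows and columns, so Theorem 2.3 gives equality. For $r=1$, the bound is one. ∎

At most $r^2$ factors in (15) contain unknowns, and the others can be multiplied out in advance. The size of the nonlinear part of the solver therefore depends only on $r$. For $r=2,3,4$, the bound (16) is $2$, $42$ and $24024$.

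## 5. Examples

**Rings.** Table 1 lists some factors from Theorem 4.1. The ring with factor zero has the correct number of measurements but is not minimal, because $s_{22}^2$ does not contain $s_{332}$.

| Rank | Overlaps around the ring | Factor $c$ |
|---|---|---|
| 2 | four of size $1\times1$ | 2 |
| 3 | two of size $1\times1$, one of size $2\times2$ | 0 |
| 3 | one of size $1\times1$, five of size $2\times2$ | 6 |
| 3 | nine of size $2\times2$ | 42 |
| 4 | four of size $2\times2$ | 6 |

*Table 1. The factor by which closing a ring multiplies the number of solutions.*

**Circulant bands.** Let $m=n$, $\alpha_j=j$ and $\beta_j=j+k$. The band is balanced when $n$ divides $r^2$ and $k=2r-r^2/n$, and it is then thin.

In Corollary 4.2, take $A$ to be the cyclic permutation matrix and $\Pi$ a coordinate projection. The product has characteristic polynomial $x^n-\omega^{r^2}=x^n-1$. So every balanced circulant band is minimal. This is the case of [3, Conjecture 1.5] in which the dimension count is exact.

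**A gap that wraps around.** Take $m=n=8$, $r=4$ and six cyclic diagonals, the pattern $G(8,6)$ of [3]. Its gap is a closed ribbon made of eight columns with two cells each.

Apply inclusion–exclusion to the eight strict inequalities between neighboring columns. Violating an inequality merges two columns, and a merged column with more than four cells contributes nothing to $s_{(4^4)}$. Violating all eight gives a power sum, which also contributes nothing.

There are $1,8,20,16,2$ ways to choose $0,1,2,3,4$ nonadjacent junctions. The corresponding Kostka numbers $K_{(4^4),(4^u,2^{8-2u})}$, for $u=0,\dots,4$, are $126,16,3,1,1$. Hence

$$n_W=126-8\cdot16+20\cdot3-16+2=44.$$

## 6. Conclusion

For a thin balanced closed band, the number of solutions is determined by the $r^2$ cells of its gap and equals a Gromov–Witten invariant. This decides which closed bands are minimal and gives the gluing factor for rings of blocks.

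Monotonicity enters the proof through the vanishing of $\operatorname{Ext}(E,E)$ and $\operatorname{Ext}(F,F)$. For nested intervals we have obtained the reduced system and the sharp bound, but no exact count. That case, and patterns with several loops, are left open.
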